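\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{A Look-Ahead Horizon Independent of Fleet Size for Collision-Free Coordinated Path Following of Identical Planar Fixed-wing UAVs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study from which initial states a fleet of fixed-wing UAVs can achieve coordinated path following without collisions. The UAVs are identical and fly in an obstacle-free plane, with a positive minimum forward speed and bounded forward and angular speeds. Our main result is that, for every safety distance $d$ and margin $\varepsilon>0$, there is a horizon $H$ such that any fleet able to keep separation $d+\varepsilon$ for time $H$ is able to keep separation $d$ forever. The horizon depends neither on the number of UAVs nor on their state, and no terminal set or sparsity assumption is used. We also prove that, with an arbitrarily small loss of separation, every state with a safe future can be steered to every state with a safe past. The time needed is linear in the radius of a disc containing both. Consequently, on a path within the turning limit, the supremum of the separations at which coordinated path following is possible is the smaller of two numbers: the best separation that the initial state can keep forever, and the separation of the desired formation. The main tool is a map of space-time that barely changes velocities but greatly magnifies a crumpled surface between past and future. These are existence results: the controls are centralized and the constants are not explicit.
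\end{abstract}

\section{Introduction}

\subsection{Motivation}

In coordinated path following, a fleet must converge to a given path and travel along it with prescribed arc distances. Chen, Cong, Wang, Xu and Shen~\cite{Chen} designed a hybrid law for this task under the forward and angular speed constraints of fixed-wing unmanned aerial vehicles (UAVs). Their law is built around an invariant \emph{coordination set}, and they point out that collision avoidance is not guaranteed outside it. This raises the question of how large the set of safe initial states can be, over all control laws.

The minimum forward speed creates two difficulties.
\begin{itemize}
\item A fixed-wing fleet cannot brake. A plan that is collision-free for a long time may end in a state from which a collision is unavoidable. In a large dense fleet, one might expect that conflicts can be postponed for longer and longer, so that the necessary look-ahead grows with the fleet.
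\item A fleet that can avoid collisions forever might be locked in an evasive pattern, unable to leave it and join the path.
\end{itemize}
We prove that, for identical UAVs in an obstacle-free plane, an arbitrarily small margin in the safety distance removes both difficulties.

\subsection{Related Work}

Coordinated path following has been treated with hybrid laws~\cite{Lan,Chen} and guiding vector fields~\cite{Yao}, among other methods. These results describe what a particular controller achieves.

The states from which collisions can be avoided forever form a viability kernel~\cite{Aubin}, whose complement consists of the inevitable collision states~\cite{Fraichard}. Maximal safe sets for specific aircraft maneuvers were computed in~\cite{Tomlin}. For many aircraft, infinite-horizon safety is usually obtained from a sufficient condition: terminal loiter patterns~\cite{Schouwenaars}, disjoint reserved discs~\cite{Pallottino}, a fixed evading maneuver~\cite{Squires}, or mutually separated backup sets~\cite{R3R}. The recent horizon guarantees for multi-drone predictive control in~\cite{Mumken} assume feasibility at each step. The formation planner in~\cite{Feurgard} examines a finite family of paths and need not find a solution. For discs that can stop, reconfiguration in time of optimal order is possible under separation assumptions~\cite{Demaine}. We know of no earlier horizon bound for fixed-wing fleets that is uniform over all fleet sizes and states, and of no steering result that covers all states which are viable with a margin.

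Several ingredients of our proofs are borrowed. Elongation of curvature-bounded paths is studied in~\cite{Elongation}; we need a version inside a thin tube, which we obtain from the variations of~\cite{Pontryagin}. Our space-time maps belong to the class of $\delta$-monotone maps~\cite{Kovalev}. Their construction draws on Whitney's observation that a function can vary along a connected set of critical points~\cite{Whitney}, and on Nash's method of adding ever finer corrugations~\cite{Nash}. Network flows and grid routing are also used for motion planning in~\cite{Demaine}.

\subsection{Contributions}

For identical UAVs in an obstacle-free plane, including the constant-speed case, we prove the following.
\begin{itemize}
\item The ability to keep separation $d+\varepsilon$ for a time $H$ implies the ability to keep separation $d$ forever. Here $H$ depends only on $d$, $\varepsilon$ and the speed limits (Theorem~\ref{thm:horizon}).
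\item Every state with a $(d+\varepsilon)$-separated infinite future can be steered, with separation $d$, to every state with a $(d+\varepsilon)$-separated infinite past. The time is linear in the size of the region, with a constant independent of the number of UAVs (Theorem~\ref{thm:steer}).
\item For paths within the turning limit, we find the exact threshold on the safety distance for collision-free coordinated path following. Only the case of equality is left undecided (Theorem~\ref{thm:path}).
\end{itemize}

\subsection{Paper Organization}

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:tools} develops ways to deform trajectories. Section~\ref{sec:horizon} proves the horizon theorem, Section~\ref{sec:path} treats steering and path following, and Section~\ref{sec:conclusion} concludes. Two lemmas are proved in the appendices.

\subsection{Notation}

The plane is identified with $\mathbb C$. A point of space-time $\mathbb R^3=\mathbb C\times\mathbb R$ is written $X=(x,t)$. Distances are Euclidean, $\|\cdot\|$ is the operator norm, and $\mathcal N_r(A)$ is the closed $r$-neighborhood of $A$. The graph of a planar curve $y$ is the set of points $(y(t),t)$.

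\section{Collision-Free Coordinated Path Following Problem}\label{sec:problem}

\subsection{System Model and Problem Description}

There are $n\ge2$ UAVs. As in~\cite{Chen}, UAV $i$ has position $z_i\in\mathbb C$ and heading $\theta_i$, and obeys
\begin{equation}\label{eq:model}
\dot z_i=v_ie^{\ii\theta_i},\qquad \dot\theta_i=\omega_i,\qquad 0<v_{\min}\le v_i\le v_{\max},\qquad |\omega_i|\le\omega_{\max}.
\end{equation}
Solutions with measurable inputs are called \emph{admissible}. We choose units in which $v_{\max}=\omega_{\max}=1$ and write $\nu=v_{\min}\in(0,1]$.

\begin{definition}
A fleet trajectory is \emph{$d$-separated} if $|z_i(t)-z_j(t)|\ge d$ for all $t$ and all $i\ne j$. For a fleet state $q=(z_i,\theta_i)_{i\le n}$ and $0<T\le\infty$, let $\delta_T(q)$ be the supremum of the $d$ for which a $d$-separated admissible trajectory of duration $T$ starts at $q$.
\end{definition}

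The admissible trajectories from $q$ form a compact set under locally uniform convergence, by the Arzel\`a--Ascoli theorem and weak-$*$ compactness of the inputs. Hence the supremum is attained, and
\begin{equation}\label{eq:limit}
\delta_T(q)\downarrow\delta_\infty(q)\quad\text{as }T\to\infty .
\end{equation}
Let $\bar q$ be the state $q$ with every heading turned by $\pi$. An admissible trajectory run backwards, with its headings turned by $\pi$, is admissible. Thus $\delta_\infty(\bar q)$ is the best separation of an infinite past ending at $q$.

\begin{assumption}\label{as:path}
The path $\Gamma:[0,\infty)\to\mathbb C$ is $\mathcal C^2$, is parametrized by arc length, and has curvature at most $\omega_{\max}/v_{\min}=1/\nu$ in absolute value. It may intersect itself. A closed path is represented by a periodic $\Gamma$.
\end{assumption}

Fix the desired arc distance $L>0$ and label the UAVs in any desired order. The eventual separation of the desired formation is
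\[
\delta_\Gamma=\liminf_{s\to\infty}\ \min_{1\le k<n}|\Gamma(s+kL)-\Gamma(s)| .
\]

\begin{problem}[Collision-Free Coordinated Path Following]\label{prob}
Given $q$ and $d>0$, find a $d$-separated admissible trajectory from $q$ and a continuous function $s(t)\to\infty$ such that, for every $i$, as $t\to\infty$,
\[
z_i(t)-\Gamma\big(s(t)+(i-1)L\big)\to0,\qquad e^{\ii\theta_i(t)}-\Gamma'\big(s(t)+(i-1)L\big)\to0 .
\]
\end{problem}

\subsection{The Challenge from Large Dense Fleets}

The compactness argument behind~\eqref{eq:limit} gives no uniformity in $n$. The usual remedy, which is to give each UAV its own loiter disc, gives none either.

\begin{example}
Place $n=N^2$ UAVs on a square grid of spacing $d<\nu$, with alternate rows heading in opposite directions along the rows. Straight flight at a common speed is $d$-separated forever. Suppose that at time $t$ the UAVs lie in pairwise disjoint discs whose radius is the minimum turning radius $\nu$. These discs fit in a disc of radius $dN+t+2\nu$. Comparing areas gives $t\ge(\nu-d)\sqrt n-2\nu$.
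\end{example}

A bounded horizon therefore requires making the fleet safe without spreading it out. We will use four known results.

\begin{lemma}\label{lem:known}
\begin{itemize}
\item[i)] \cite[Thm.~8.2.1]{AGS} Let $\rho(\cdot,t)$, $0\le t\le T$, be nonnegative densities of mass $n$, weakly continuous in $t$. Let $u$ be a bounded Borel field with $\partial_t\rho+\nabla\cdot(\rho u)=0$ in the sense of distributions. Then there is a measure of mass $n$ on Lipschitz curves $Y$ with $\dot Y=u(Y,t)$ a.e., under which $Y(t)$ has density $\rho(\cdot,t)$ for every $t$.
\item[ii)] \cite{Oler} A disc of radius $r$ contains at most $\frac{2\pi r^2}{\sqrt3d^2}+\frac{\pi r}{d}+1$ points with mutual distances at least $d$.
\item[iii)] \cite{FF} If a finite acyclic network with integer node capacities carries a flow of integer value $n$, then it carries $n$ source-to-sink paths that together respect the capacities.
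\item[iv)] \cite{ACG} Every permutation of the $N\times N$ grid can be performed in at most $3N$ rounds, each consisting of disjoint swaps of adjacent points.
\end{itemize}
\end{lemma}

\section{Deformation of Trajectories}\label{sec:tools}

\subsection{Deformations at the Single-Agent Level}

\begin{definition}
A Lipschitz curve $y$ with a Lipschitz heading function $\theta$ is \emph{$\gamma$-flyable} if, for some measurable $v(t)\in[\nu,1]$,
\[
|\dot y-ve^{\ii\theta}|\le\gamma,\qquad|\dot\theta|\le1+\gamma\quad\text{a.e.}
\]
Its state is $(y,\theta)$. The $0$-flyable curves are the admissible ones.
\end{definition}

\begin{lemma}[Connectors]\label{lem:conn}
Let $\gamma\ge0$. Two states whose positions are at most $(1+\gamma)(h-21)$ apart can be joined by a $\gamma$-flyable curve of duration exactly $h$.
\end{lemma}

\begin{IEEEproof}
Let $\gamma=0$ and fly at unit speed. The left--straight--left path~\cite{Dubins} has length at most $(h-21)+2+4\pi<h-2\pi$. Spend the remaining time on one full circle, whose radius exceeds $1$. For $\gamma>0$, scale the plane by $1+\gamma$.
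\end{IEEEproof}

A nearly flyable curve can be tracked forever, even when it saturates the constraints, if the clock is slowed slightly. The slowing factor is the same for all curves, so a fleet stays synchronized.

\begin{lemma}[Tracking with a Slower Clock]\label{lem:track}
For every $\eta>0$ there are $\sigma\in(0,1]$ and $\gamma_0>0$, depending only on $\nu$ and $\eta$, with the following property. For every $\gamma_0$-flyable curve $y$, of finite or infinite duration, there is an admissible trajectory $z$ with the same initial state such that $|z((1+\sigma)t)-y(t)|\le\eta$ for all $t$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:track}.
\end{IEEEproof}

\subsection{Deformations at the Fleet Level}

Curves in three-dimensional space-time generically miss each other. The following version of this fact is uniform in the number of curves and in their duration.

\begin{lemma}[General Position]\label{lem:gp}
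For $m\ge1$ and $\beta\in(0,1]$ there is $c(m,\beta)>0$ with the following property. Let $y_1,\dots,y_n$ be $2$-Lipschitz curves on $[0,Nh]$. For each interval $I_k=[kh,(k+1)h]$, $0\le k<N$, let $G_k$ be a graph on $\{1,\dots,n\}$ of maximum degree at most $m$. Then there are continuous functions $w_i$, affine on each $I_k$, such that:
\begin{itemize}
\item[i)] $|w_i|\le\beta h$, and hence $|\dot w_i|\le2\beta$;
\item[ii)] $w_i(kh)=0$ unless $i$ has a neighbor in $G_{k-1}$ or $G_k$;
\item[iii)] $|(y_i+w_i)-(y_j+w_j)|\ge c(m,\beta)h$ on $I_k$ whenever $ij$ is an edge of $G_k$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:gp}.
\end{IEEEproof}

Enlarging space and time by the same factor preserves speeds, lowers turn rates and increases distances. We now let the factor vary from point to point.

\begin{definition}
A $\mathcal C^1$ map $\Phi:\mathbb R^3\to\mathbb R^3$ is a \emph{$\gamma$-dilation} with continuous \emph{factor} $\lambda:\mathbb R^3\to[1,\infty)$ if $\|D\Phi-\lambda I\|\le\gamma\lambda$ everywhere.
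\end{definition}

\begin{lemma}[Dilated Fleets]\label{lem:dil}
Let $\gamma\le1/100$, let $y_1,\dots,y_n$ be $6\gamma$-flyable curves of duration $T\le\infty$, and let $\Phi$ be a $\gamma$-dilation fixing the points $(y_i(0),0)$. Then $\Phi$ maps the graph of $y_i$ to the graph of an $11\gamma$-flyable curve $\tilde y_i$ with the same initial state and duration at least $T/2$.

Suppose that $X=(y_i(\tau),\tau)$ and $X'=(y_j(\tau'),\tau')$ are mapped to the same time $t$, and let $\bar\lambda$ be the mean of $\lambda$ on the segment $XX'$. Then
\begin{align}
|y_i(\tau)-y_j(\tau)|&\le(1+2\gamma)|X-X'|,\label{eq:d1}\\
|\tilde y_i(t)-\tilde y_j(t)|&\ge(1-\gamma)\bar\lambda|X-X'|\ge(1-3\gamma)\bar\lambda\,|y_i(\tau)-y_j(\tau)|.\label{eq:d2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Since $|\dot y_i|\le1.06$, we have $D\Phi\,(\dot y_i,1)=\lambda(\dot y_i+e,1+e')$ with $|e|,|e'|\le2\gamma$. The new time therefore increases at rate at least $1-2\gamma$. The new velocity $(\dot y_i+e)/(1+e')$ is within $5\gamma$ of $\dot y_i$. Keep the same $v$ and $\theta$ at corresponding points. The heading then changes at rate at most $(1+6\gamma)/(1-2\gamma)\le1+11\gamma$.

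Integration along the segment gives $\Phi(X)-\Phi(X')=\bar\lambda(X-X')+e''$ with $|e''|\le\gamma\bar\lambda|X-X'|$. The time component of the left side vanishes, so $|\tau-\tau'|\le\gamma|X-X'|$. This gives~\eqref{eq:d1}, because $y_j$ is $2$-Lipschitz. Taking norms gives~\eqref{eq:d2}.
\end{IEEEproof}

\subsection{Magnifying a Separating Set}

\begin{definition}
A closed set $W\subset\mathbb R^3$ is a \emph{foam of mesh $S$} if it meets every continuous path of diameter at least $S$. The components of $\mathbb R^3\setminus W$ are its \emph{cells}. They are open and have diameter at most $S$.
\end{definition}

The next lemma is the key step. It provides a dilation that is as accurate as we wish and has an arbitrarily large factor on an entire foam.

\begin{lemma}[Magnified Foam]\label{lem:foam}
For all $\gamma\in(0,1)$, $\Lambda\ge1$ and $b>0$, there are $S\ge b$, a foam $W$ of mesh $S$, and a $\gamma$-dilation that is the identity on $\{t\le0\}$ and has factor $\lambda\ge\Lambda$ on $\mathcal N_b(W\cap\{t\ge S\})$.
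\end{lemma}

\begin{IEEEproof}
In this proof, foams have mesh $1$ unless stated otherwise.

\emph{Step 1: Nesting.} If $W$ is a foam and $W'$ is a foam of mesh $s\le r\le1/2$, then $W'\cap\mathcal N_r(W)$ is a foam. Indeed, a path of diameter at least $1$ meets $W$ at some point $X$. It has a subpath of diameter at least $r$ inside $\mathcal N_r(X)$, and this subpath meets $W'$.

Let $\mathcal F$ be the class of smooth maps $f:\mathbb R^3\to\mathbb R^3$ for which $f-\id$, $Df$ and $D^2f$ are bounded. Given $f_1,f_2\in\mathcal F$ and foams $W_1,W_2$, put $F(X)=f_1(sf_2(X/s))$ for small $s>0$. Then $F\in\mathcal F$. Since $sf_2(X/s)=X+O(s)$, at every point of the foam $sW_2\cap\mathcal N_s(W_1)$ we have
\begin{equation}\label{eq:nest}
DF=Df_1(X_1)Df_2(X_2)+O(s)\quad\text{for some }X_1\in W_1,\ X_2\in W_2,
\end{equation}
with a uniform error term.

\emph{Step 2: A map in $\mathcal F$ with small derivative on a foam.} Choose three orthonormal frames in general position, so that any three vectors, one from each frame, are linearly independent. Let $\mathcal A_k$ be the compact set of matrices that are diagonal in frame $k$, with diagonal entries in $[0,1]$, at least one of them zero.

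If $A_k\in\mathcal A_k$ and $|A_1A_2A_3w|=|w|$, then successively $A_3w=w$, $A_2w=w$ and $A_1w=w$. So $w$ is orthogonal to one vector of each frame, and $w=0$. By compactness, $\vartheta=\max\|A_1A_2A_3\|<1$. Fix $a>1$ with $a^3\vartheta<1$.

Take a smooth $g:\mathbb R\to\mathbb R$ with $g(x+\frac12)=g(x)+\frac12$, $0\le g'\le a$ and $g'(0)=0$. Applying $g$ to each coordinate of frame $k$ gives a map in $\mathcal F$. Its derivative lies in $a\mathcal A_k$ on the faces of the cubical grid of side $1/2$ in that frame, and these faces form a foam. Two applications of~\eqref{eq:nest} give a map in $\mathcal F$ whose derivative has norm at most some $\vartheta'<1$ on a foam. Further applications give $f\in\mathcal F$ and a foam $W_*$ with $\|Df\|\le\gamma/4$ on $W_*$.

Choose $r\in(0,1/2]$ such that $\|Df\|\le\gamma/2$ on $\mathcal N_r(W_*)$. Put
\[
\xi=\id-f,\qquad \alpha=\frac{\gamma}{4\sup\|Df\|},\qquad M=\lceil\Lambda/\alpha\rceil .
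\]

\emph{Step 3: Accumulating the magnification.} All cutoffs below are smooth, take values in $[0,1]$ and have bounded gradient. Let $\chi_0$ be a cutoff that vanishes for $t\le0$ and equals $1$ for $t\ge1/2$. We construct foams $W_k$, radii $r_k\le1/2$, and cutoffs $\chi_k$ equal to $1$ on $\mathcal N_{r_k}(W_k)$. Start with $W_1=\mathbb R^3$, $r_1=1/2$ and $\chi_1=1$.

At stage $k$, choose $0<s_k\le r_k/2$ so small that
\begin{equation}\label{eq:cut}
\alpha s_k\sup|\xi|\,\sup|\nabla(\chi_0\chi_k)|\le\frac{\gamma}{4M}.
\end{equation}
By Step 1, $W_{k+1}=s_kW_*\cap\mathcal N_{r_k/2}(W_k)$ is a foam. Put $r_{k+1}=rs_k/2$ and take $\chi_{k+1}$ supported in $\mathcal N_{rs_k}(W_{k+1})$. On this support, $\chi_k=1$ and $\|Df(X/s_k)\|\le\gamma/2$. Define
\[
\Phi(X)=X+\alpha\sum_{k=1}^M\chi_0\chi_k\,s_k\,\xi(X/s_k),\qquad \lambda=1+\alpha\sum_{k=1}^M\chi_0\chi_k .
\]
By~\eqref{eq:cut},
\[
\|D\Phi-\lambda I\|\le\frac\gamma4+\alpha\sum_{k=1}^M\chi_0\chi_k\|Df(X/s_k)\| .
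\]
At a given point, the term with the largest $k$ for which $\chi_k\ne0$ contributes at most $\gamma/4$. All earlier terms have $\|Df(X/s_k)\|\le\gamma/2$, so together they contribute at most $\gamma\lambda/2$. Thus $\Phi$ is a $\gamma$-dilation.

On $\mathcal N_{r_M}(W_M\cap\{t\ge1\})$ the cutoffs $\chi_0,\dots,\chi_M$ all equal $1$, so $\lambda\ge\Lambda$ there. With $S=b/r_M$, the foam $SW_M$ and the map $X\mapsto S\Phi(X/S)$ have the required properties.
\end{IEEEproof}

\section{A Horizon Independent of the Fleet}\label{sec:horizon}

\begin{theorem}[Uniform Look-Ahead Horizon]\label{thm:horizon}
For all $\nu\in(0,1]$, $d>0$ and $\varepsilon>0$ there is a finite $H=H(\nu,d,\varepsilon)$ such that, for every $n$ and every state $q$ of $n$ UAVs obeying~\eqref{eq:model},
\[
\delta_H(q)\ge d+\varepsilon\quad\Longrightarrow\quad\delta_\infty(q)\ge d .
\]
\end{theorem}

The proof has three parts. First, we average the given finite plan into a mean flow, which can be continued forever. Second, across a surface contained in a foam, we transfer the UAVs from the plan to new tracks that follow this flow. Where the fleet is dense, the new tracks form rigid lattices, one for each cell of a finer foam. Separation is then lost only near the two foams. Third, we restore it by magnifying the foams.

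\subsection{Parameter Selection}\label{sec:param}

Put $d_0=d+\varepsilon$ and $\eta=\varepsilon/6$. Fix a smooth, radial, nonincreasing probability density $\phi$ supported in the unit disc. Write $\phi_r(x)=r^{-2}\phi(x/r)$ and $\rho_*=256\phi(0)/d_0^2$. The remaining constants are chosen in the following order. None of them depends on $n$ or $q$.

\begin{enumerate}
\item Take $\sigma,\gamma_0$ from Lemma~\ref{lem:track} for accuracy $\eta$, and put $\gamma=\min\{1/100,\ \gamma_0/11,\ \eta/(3d_0)\}$.
\item Put $m_1=(100/\gamma+1)^2$. Choose $h$ so large that $B:=\gamma h/10\ge d_0+21$ and $c(m_1,\gamma)h\ge d_0$.
\item Put $m_2=2(10h/d+1)^2+m_1(1+\lceil\rho_*B^2\rceil)$, $\beta=\min\{\gamma,\eta/h\}$, $d_1=\min\{d,c(m_2,\beta)h\}$ and $\Lambda=d_0/d_1$.
\item Apply Lemma~\ref{lem:foam} to $(\gamma/2,\Lambda,20h)$, obtaining $S$, $W$ and a map $\Phi_1$ with factor $\lambda_1$.
\item Choose $\ell\ge d_0$ as large as Lemma~\ref{lem:flow} below requires. That requirement involves only $d_0,\eta,B,S$. Put $E=2\ell/\gamma+\ell+10S$.
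\item Apply Lemma~\ref{lem:foam} to $(\gamma/2,\Lambda,E+10h)$, obtaining $S'$, $W'$ and a map $\Phi_2$ with factor $\lambda_2$. Put $H=3S'$.
\end{enumerate}

The map $\Phi=\Phi_1+\Phi_2-\id$ is the identity on $\{t\le0\}$. It is a $\gamma$-dilation with factor $\lambda=\lambda_1+\lambda_2-1\ge\max\{\lambda_1,\lambda_2\}$, because $\frac\gamma2(\lambda_1+\lambda_2)\le\gamma\lambda$.

Let $\mathcal P$ be the union of the half-space $\{t\le2S'\}$ and all cells of $W'$ that meet it, and let $\Sigma=\partial\mathcal P$. Each cell of $W'$ is open, and is either contained in $\mathcal P$ or disjoint from it. Hence
\[
\mathcal P\subset\{t\le H\},\qquad\Sigma\subset W'\cap\{t\ge2S'\}.
\]
We divide the points $X$ of space-time into three types:
\begin{itemize}
\item $X$ is \emph{old} if $X\in\mathcal P$ and $\dist(X,\Sigma)>E$;
\item $X$ is \emph{new} if $X\notin\mathcal P$, $\dist(X,\Sigma)>E$ and $\dist(X,W)>10h$;
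\item otherwise $X$ is a \emph{seam} point.
\end{itemize}
From now on, a cell means a cell of $W$. The definitions give three facts.
\begin{itemize}
\item[(F1)] Every point with $t\le h$ is old.
\item[(F2)] An old point and a new point are more than $20h$ apart, and so are two new points in different cells. Indeed, the segment between them meets $\Sigma$ or $W$, respectively.
\item[(F3)] We have $\lambda\ge\Lambda$ within distance $10h$ of every seam point. Indeed, a seam point is within $E$ of $\Sigma$ or within $10h$ of $W\cap\{t\ge S\}$.
\end{itemize}

\subsection{The Mean Flow}

Suppose that $\delta_H(q)\ge d_0$, and let $(z_i,\theta_i)_{i\le n}$ be a $d_0$-separated admissible trajectory from $q$ on $[0,H]$. Define centers and radii by
\[
a_i(t)=z_i(\min\{t,H\}),\qquad r_i(t)=r(a_i(t),t),\qquad r(X)=\min\Big\{\ell,\ \frac{d_0}4+\frac\gamma2\dist(X,\mathcal P)\Big\}.
\]
The centers are $d_0$-separated for all $t\ge0$, and $|\dot a_i|\le1$, $|\dot r_i|\le\gamma$. We call the closed disc with center $a_i(t)$ and radius $r_i(t)$ \emph{disc $i$}. Put
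\begin{equation}\label{eq:flow}
\rho=\sum_i\phi_{r_i}(x-a_i),\qquad \rho u=\sum_i\phi_{r_i}(x-a_i)\Big(\dot a_i+\dot r_i\frac{x-a_i}{r_i}\Big),
\end{equation}
with $u=0$ where $\rho=0$ or a derivative fails to exist. Each summand satisfies the continuity equation, and $|u|\le1+\gamma$.

Fix an arbitrary integer $N\ge1$. Lemma~\ref{lem:known}(i), applied on $[0,Nh+2S]$, gives a measure of mass $n$ on integral curves of $u$, which we call \emph{streamlines}. After removing a null set, every streamline lies in the union of the discs at all rational times, and hence at all times.

Call a cell $Q$ \emph{dense} if it contains a new point $X_Q=(x_Q,t_Q)$ with $\rho(X_Q)>B^{-2}$, and \emph{sparse} otherwise. Only cells that meet $\{t\le Nh\}$ will be used. Let $\mathbb L$ be a hexagonal lattice with minimum distance $d_0-\eta$.

\begin{lemma}\label{lem:flow}
If $\ell$ is sufficiently large in terms of $d_0,\eta,B,S$, then the following hold.
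\begin{itemize}
\item[i)] $\rho\le\rho_*$ everywhere.
\item[ii)] Every disc that covers a point within $2h$ of an old point has radius $d_0/4$. In particular, a streamline passing through an old point stays in one and the same disc for the next $h$ time units.
\item[iii)] For each dense cell $Q$ there is a curve $Y_Q$ of speed at most $1+\gamma$, and a measurable assignment of a point $p\in\mathbb L$ to each streamline $Y$ whose graph meets $Q$, such that
\[
|Y(t)-Y_Q(t)-p|\le B\quad\text{for }|t-t_Q|\le S .
\]
The streamlines assigned to any one $p$ have mass at most $1$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
i) Write $r=r(x,t)\ge d_0/4$. If disc $i$ covers $x$ at time $t$, then $|r_i-r|\le\gamma r_i/2$, so $r/2\le r_i\le2r$. At most $(1+4r/d_0)^2\le64r^2/d_0^2$ centers lie within $2r$ of $x$. Each contributes at most $4\phi(0)/r^2$.

ii) The center of such a disc is within $\ell+2h<E$ of the old point, so it lies in $\mathcal P$. Distinct discs of radius $d_0/4$ are at least $d_0/2$ apart, so a streamline cannot pass from one to another.

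iii) Let $U=\mathcal N_{10S}(X_Q)$. A center within $\ell$ of $U$ is more than $2\ell/\gamma$ from $\mathcal P$. On $U$, therefore, \eqref{eq:flow} holds with $r_i=\ell$ and $\dot r_i=0$. At each point there are $O(\ell^2)$ nonzero terms, and $|\nabla\phi_\ell|=O(\ell^{-3})$. Hence $\nabla_{x,t}\rho$ and $\nabla_x(\rho u)$ are $O(1/\ell)$ on $U$. Here and below the implied constants depend only on $d_0$. For large $\ell$ it follows that $\rho\ge B^{-2}/2$ on $U$, and that $u$ is Lipschitz in $x$ on $U$ with constant $O(B^2/\ell)$.

Write $\phi_\ell$ as a mixture of uniform densities on concentric discs and apply Lemma~\ref{lem:known}(ii). For large $\ell$ this gives, on $U$,
\begin{equation}\label{eq:thue}
\rho\le\frac{2}{\sqrt3\,d_0^2}+O(1/\ell)\le\frac{2}{\sqrt3\,(d_0-\eta)^2}.
\end{equation}

Let $Y_Q$ be the integral curve of $u$ through $X_Q$, for $|t-t_Q|\le S$. Suppose that the graph of a streamline $Y$ meets $Q$. Since $Q$ has diameter at most $S$, both graphs stay in $U$ during this interval, and $|Y-Y_Q|\le5S$. So $Y-Y_Q$ differs from its value at $t_Q$ by $O(S^2B^2/\ell)$, which is at most $1$ for large $\ell$.

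Assign to $Y$ the point $p\in\mathbb L$ nearest to $Y(t_Q)-x_Q$, breaking ties by a fixed rule. Then $|Y-Y_Q-p|\le d_0+1\le B$. A Voronoi cell of $\mathbb L$ has area $\frac{\sqrt3}2(d_0-\eta)^2$, so~\eqref{eq:thue} at time $t_Q$ gives the mass bound.
\end{IEEEproof}

\subsection{From the Mean Flow to Individual UAVs}

\begin{lemma}[Separation Away from the Seams]\label{lem:routes}
There are $6\gamma$-flyable curves $y_1,\dots,y_n$ on $[0,Nh]$, with initial state $q$, such that for all $i\ne j$ and all $\tau$:
\begin{itemize}
\item[i)] $|y_i(\tau)-y_j(\tau)|\ge d_1$;
\item[ii)] $|y_i(\tau)-y_j(\tau)|\ge d_0-3\eta$, unless $(y_i(\tau),\tau)$ or $(y_j(\tau),\tau)$ is within $2h$ of a seam point.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: A network.} Partition the plane into squares of side $B$. For $k=0,\dots,N$, assign to each streamline $Y$ a \emph{node} of layer $k$, according to the type of the point $(Y(kh),kh)$. Each node carries a UAV state and a capacity, as follows.
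\begin{center}
\begin{tabular}{llll}
\hline
Type of $(Y(kh),kh)$ & Node & State & Capacity\\
\hline
old, in disc $i$ & $(k,\text{old},i)$ & $(z_i(kh),\theta_i(kh))$ & $1$\\
new, in a dense cell $Q$, with $Y$ assigned to $p$ & $(k,\text{dense},Q,p)$ & $(Y_Q(kh)+p,\ 0)$ & $1$\\
new, in a sparse cell, in the square $g$ & $(k,\text{sparse},g)$ & $(\text{center of }g,\ 0)$ & $1$\\
seam, in the square $g$ & $(k,\text{seam},g)$ & $(\text{center of }g,\ 0)$ & $\lceil\rho_*B^2\rceil$\\
\hline
\end{tabular}
\end{center}
The position of the node is within $B$ of $Y(kh)$. By Lemma~\ref{lem:flow} and the definition of a sparse cell, the mass of the streamlines visiting a node is at most its capacity. Only finitely many nodes occur, because the streamlines stay in a bounded region and a cell with a new point contains a ball of radius $10h$.

Join two nodes of consecutive layers by an \emph{arc} if some streamline visits both. Fix one such streamline for each arc, and call its two space-time points the \emph{witnesses} of the arc. They are less than $2h$ apart.

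The streamline measure is a flow of value $n$ from layer $0$ to layer $N$. By (F1), layer $0$ consists of $n$ old nodes carrying the initial states. Lemma~\ref{lem:known}(iii) gives $n$ paths that respect the capacities, one from each of these nodes. UAV $i$ follows the path that starts at $(0,\text{old},i)$.

\emph{Step 2: Flying the arcs.} Call an arc \emph{regular} if neither end is a seam node. By (F2) and Lemma~\ref{lem:flow}(ii), a regular arc joins two old nodes with the same index, two dense nodes with the same $(Q,p)$, or two sparse nodes.

The ends of any arc are at most $(1+\gamma)h+2B\le(1+2\gamma)(h-21)$ apart, so Lemma~\ref{lem:conn} provides a $2\gamma$-flyable connector of duration $h$. We fly the arcs as follows.
\begin{itemize}
\item On a regular old arc, use the corresponding piece of the given trajectory.
\item For the regular dense arcs of a given cell $Q$ and step $k$, choose one connector from $(Y_Q(kh),0)$ to $(Y_Q((k+1)h),0)$ and use its translates by $p$.
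\item On every other arc, use any such connector.
\end{itemize}
The pieces join into $2\gamma$-flyable curves.

We will perturb these curves twice, each time by at most $\gamma h$ in position and $2\gamma$ in velocity. The results are $6\gamma$-flyable. Before and after each perturbation, a UAV stays within $1.05h$ of the starting node of its current arc, and its graph stays within $2h$ of both witnesses. In particular, two UAVs whose starting nodes are more than $5h$ apart stay more than $d_0$ apart during that step.

\emph{Step 3: Separation on regular arcs.} Let $G_k$ join two UAVs if both fly regular sparse arcs in step $k$ and their starting nodes are within $5h$. Sparse nodes have capacity $1$, so the degree is at most $(10h/B+1)^2=m_1$. Apply Lemma~\ref{lem:gp} with $(m_1,\gamma)$. At the times $kh$, only UAVs at sparse nodes are moved. Hence the initial states and the regular old and dense arcs are unchanged.

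Now any two UAVs on regular arcs in the same step are at least $d_0-\eta$ apart. For two old arcs, this follows from the given trajectory. For two dense arcs in the same cell, it follows from the lattice spacing. For two sparse arcs, it follows from $c(m_1,\gamma)h\ge d_0$. In all remaining cases it follows from (F2), applied to the witnesses.

\emph{Step 4: A small separation everywhere.} Now let $G_0$ have no edges, and for $k\ge1$ let $G_k$ join any two UAVs whose starting nodes are within $5h$. In one layer, the old nodes are $d$-separated. So are the dense nodes, by (F2) and the lattice spacing. Adding the capacities of the sparse and seam nodes shows that the degree is at most $m_2$.

Apply Lemma~\ref{lem:gp} with $(m_2,\beta)$. This keeps the initial states and moves each UAV by at most $\eta$, so pairs on regular arcs remain $d_0-3\eta$ apart. An arc that is not regular has a seam witness, which proves ii). Part i) holds in step $0$ because all arcs there are regular by (F1). In later steps it follows from Lemma~\ref{lem:gp}(iii) for adjacent pairs and from Step 2 for the others.
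\end{IEEEproof}

\subsection{Restoring Separation at the Seams}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:horizon}]
Apply Lemma~\ref{lem:dil} to $\Phi$ and the curves of Lemma~\ref{lem:routes}. This gives $\gamma_0$-flyable curves $\tilde y_i$ on $[0,Nh/2]$ with initial state $q$. For $i\ne j$, let $X=(y_i(\tau),\tau)$ and $X'=(y_j(\tau'),\tau')$ be mapped to the same time $t$. Write $\Delta=|\tilde y_i(t)-\tilde y_j(t)|$.

\emph{Case 1: $|X-X'|\ge h$.} By~\eqref{eq:d2}, $\Delta\ge(1-\gamma)h\ge d_0$.

\emph{Case 2: $|y_i(\tau)-y_j(\tau)|\ge d_0-3\eta$.} By~\eqref{eq:d2}, $\Delta\ge(1-3\gamma)(d_0-3\eta)\ge d_0-4\eta$.

\emph{Case 3: neither holds.} By~\eqref{eq:d1}, the segment $XX'$ lies within $3h$ of both $(y_i(\tau),\tau)$ and $(y_j(\tau),\tau)$. By Lemma~\ref{lem:routes}(ii), it therefore lies within $5h$ of a seam point. So $\bar\lambda\ge\Lambda$ by (F3), and
\[
\Delta\ge(1-3\gamma)\Lambda d_1\ge d_0-\eta .
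\]

Thus the curves $\tilde y_i$ are $(d_0-4\eta)$-separated. Track each of them by Lemma~\ref{lem:track}. Since $\sigma$ is common to all UAVs, the resulting admissible trajectory has separation at least $d_0-6\eta=d$. Hence $\delta_{Nh/2}(q)\ge d$. The integer $N$ was arbitrary, so~\eqref{eq:limit} gives $\delta_\infty(q)\ge d$.
\end{IEEEproof}

\begin{remark}
The safe trajectory starts at $q$, but it need not extend the given plan, whose final state may be doomed. The proof uses that the UAVs are identical, since they share lattices and may exchange tracks. A spatially uniform wind does not change relative positions, so Theorem~\ref{thm:horizon} also holds in such a wind.
\end{remark}

\section{Steering and Coordinated Path Following}\label{sec:path}

\subsection{Steering Between Safe States}

\begin{theorem}[Steering with a Margin]\label{thm:steer}
For all $\nu\in(0,1]$, $d>0$ and $\varepsilon>0$ there is $K=K(\nu,d,\varepsilon)$ with the following property. Let $q$ and $q'$ be states of any number of UAVs obeying~\eqref{eq:model}, with all positions in one disc of radius $R\ge1$. If $\delta_\infty(q)\ge d+\varepsilon$ and $\delta_\infty(\bar q')\ge d+\varepsilon$, then for every $T\ge KR$ there is a $d$-separated admissible trajectory from $q$ to $q'$ of duration $T$.
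\end{theorem}

\begin{IEEEproof}
Take $d_0,\eta,\sigma,\gamma$ as in Section~\ref{sec:param}, center the disc at the origin, and put $g=4(d+252)$. Implied constants depend only on $\nu,d,\varepsilon$.

\emph{Step 1: Spreading out.} The function $\mu(r)=(1+\max\{r-1,0\}^2)^{\gamma/4}$ is $\mathcal C^1$, nondecreasing and unbounded, and $r\mu'\le\gamma\mu$. Hence
\[
\Phi(X)=\mu(|X|/R)\,X
\]
is a $\gamma$-dilation with factor $\mu(|X|/R)$, and it fixes the initial points. Apply Lemmas~\ref{lem:dil} and~\ref{lem:track} to a $d_0$-separated infinite trajectory from $q$. The result is admissible and has separation at least $d_0-3\eta\ge d$.

Choose $A\ge1$ with $\mu(A)d\ge4g+2\eta$, and put $t_*=\mu(1+2A)AR$. A graph point with time $\tau<AR$ has $|X|\le R+2\tau$, so it is mapped to a time less than $t_*$. All points mapped to time $t_*$ therefore have $\tau\ge AR$, and $\bar\lambda\ge\mu(A)$ in~\eqref{eq:d2}. So at time $(1+\sigma)t_*=O(R)$ the UAVs are at least $4g$ apart.

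Do the same from $\bar q'$ and reverse time. It remains to join two states, each $4g$-separated, that lie in a disc of radius $O(R)$.

\emph{Step 2: Permuting guide points.} In each of the two states, move the positions along straight lines to the nearest points of a square grid of spacing $g$. This keeps separation $2g$. The two grid configurations differ by a permutation of a square grid with $O(R)$ points per side. By Lemma~\ref{lem:known}(iv), it takes $O(R)$ rounds of swaps. Split each round into its horizontal and vertical swaps.

In a horizontal round, points moving right step up by $g/4$ and points moving left step down by $g/4$. They then travel the distance $g$ simultaneously and step back. Vertical rounds are analogous. This gives guide curves of length $O(R)$ with separation at least $g/4$. They can be traversed at speed at most $1/2$ in any prescribed time that exceeds a constant multiple of $R$.

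\emph{Step 3: Following the guides.} Divide that time into equal steps of length $h'\in[42,84]$. A guide moves at most $h'/2\le h'-21$ in one step. By Lemma~\ref{lem:conn}, its UAV can meet it at the end of every step, with any heading, and in particular with the required final one. In between, the UAV is within $3h'/2\le126$ of its guide. The separation is therefore at least $g/4-252=d$.
\end{IEEEproof}

The linear dependence on $R$ cannot be improved in general, since a UAV may have to cross the disc.

\subsection{The Threshold for Coordinated Path Following}

\begin{theorem}[Solvability of Problem~\ref{prob}]\label{thm:path}
Consider $n$ UAVs obeying~\eqref{eq:model} with initial state $q$, and a path satisfying Assumption~\ref{as:path}. Let $d_*=\min\{\delta_\infty(q),\delta_\Gamma\}$.
\begin{itemize}
\item[i)] If $d>d_*$, then Problem~\ref{prob} has no solution.
\item[ii)] If $d<d_*$, then it has a solution in which all errors vanish after a finite time.
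\item[iii)] Suppose that $\Gamma$ is closed, that it lies together with the initial positions in a disc of radius $R\ge1$, and that $d_*\ge d+\varepsilon$ for some $\varepsilon>0$. Then this time can be taken to be $K(\nu,d,\varepsilon)R$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
i) A solution requires $d\le\delta_\infty(q)$ by definition. For each $k<n$, the separation of UAVs $1$ and $k+1$ gives $\liminf_{t\to\infty}|\Gamma(s(t)+kL)-\Gamma(s(t))|\ge d$. Since $s(t)$ is continuous and tends to infinity, $\delta_\Gamma\ge d$.

ii) Choose $\varepsilon>0$ with $d+2\varepsilon<d_*$. Let $q(s)$ be the state in which UAV $i$ is at $\Gamma(s+(i-1)L)$ and heads along the path. By Assumption~\ref{as:path}, the motion $t\mapsto q(s+\nu t)$ is admissible. There is $s_0$ such that $q(s)$ is $(d+2\varepsilon)$-separated for all $s\ge s_0$.

Put $H=H(\nu,d+\varepsilon,\varepsilon)$ and $q'=q(s_0+\nu H)$. Flying the formation backwards shows that $\delta_H(\bar q')\ge d+2\varepsilon$. By Theorem~\ref{thm:horizon}, $\delta_\infty(\bar q')\ge d+\varepsilon$. Steer from $q$ to $q'$ by Theorem~\ref{thm:steer}, and then follow the path at speed $\nu$.

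iii) On a closed path, the formation can be flown in both directions forever with separation $\delta_\Gamma$. Apply Theorem~\ref{thm:steer} with $q'=q(0)$.
\end{IEEEproof}

\begin{remark}
Suppose that Assumption~\ref{as:path} holds and $\delta_\Gamma>d$. Put $H=H(\nu,d+\varepsilon/2,\varepsilon/2)$. By Theorems~\ref{thm:horizon} and~\ref{thm:path}, the set $\mathcal S_d$ of all initial states from which Problem~\ref{prob} is solvable satisfies
\[
\{q:\delta_H(q)\ge d+\varepsilon\}\subset\mathcal S_d\subset\{q:\delta_H(q)\ge d\}.
\]
Neither bound involves the path, and the same $H$ serves every fleet size.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For identical fixed-wing UAVs in an obstacle-free plane, a look-ahead of fixed length determines the best separation that can be kept forever, to within any prescribed margin at a given safety distance and for every fleet size. With such a margin, no safe state is locked. On paths within the turning limit, collision-free coordinated path following is therefore restricted only by the initial state and by the desired formation, and the two restrictions act separately.

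The borderline case $d=d_*$ is not decided here. Our horizon comes from a compactness argument and a construction with many scales, so it is not a practical design value. Its true dependence on $\varepsilon$ remains open, as do versions with heterogeneous UAVs, obstacles or distributed feedback.

\appendices

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

Regard states as points of $\mathbb C\times\mathbb R$, with distance $|\Delta z|+|\Delta\theta|$. Put $\eta'=\min\{\eta,1\}/4$.

\emph{Step 1: Elongating one piece.} Let $(a,\theta)$ be admissible on $[0,J]$, where $J=20$. We claim that there are $s\in(0,\eta')$ and a neighborhood of its final state with the following property. Every state in the neighborhood is reached from the same initial state at time exactly $J+s$, by an admissible trajectory whose position is within $\eta'$ of $a$ on $[0,J]$.

Inserting at time $t$ a piece of short duration $s$ with constant input $(v,\omega)$ moves the rest of the trajectory rigidly. It changes the final position, final heading and duration by
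\begin{equation}\label{eq:needle}
s\,\big(ve^{\ii\theta(t)}+\ii\omega(a(J)-a(t)),\ \omega,\ 1\big)+o(s).
\end{equation}
Deleting $[t,t+s]$ at a Lebesgue point of the inputs has the opposite effect, with $(v,\omega)=(v(t),\omega(t))$. For finitely many such variations, the result depends continuously on the durations and the first-order effects add. Let $C\subset\mathbb R^4$ be the convex cone generated by these effects.

Suppose that $e_4=(0,0,0,1)$ is interior to $C$. Choose four independent vectors of $C$ whose cone has $e_4$ in its interior, and combine the corresponding variations. As in~\cite{Pontryagin}, Brouwer's theorem shows that, for small $s$, variations of size $O(s)$ realize every change in a ball about $se_4$. The claim follows.

Otherwise there is a nonzero covector $(p,c,b)\in\mathbb C\times\mathbb R\times\mathbb R$ that is nonpositive on $C$ and has $b\ge0$. If $p=0$, then~\eqref{eq:needle} gives $|c|+b\le0$, which is impossible. After rotating the plane and rescaling the covector, we may take $p=-1$. Put $\psi(t)=c+\operatorname{Im}(a(J)-a(t))$, so that $\dot\psi=-v\sin\theta$.

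Insertions give $\cos\theta\ge0$ and $b+|\psi|\le\nu\cos\theta$. Deletions give $v(t)\cos\theta\le b+\omega(t)\psi$ a.e. Hence
\[
\nu\cos\theta=b+|\psi|\ \text{ everywhere},\qquad v=\nu\ \text{ and }\ \omega=\operatorname{sign}\psi\ \text{ a.e. on }\{\psi\ne0\}.
\]
We may take $|\theta|\le\pi/2$. If $b=\nu$, then $a$ is a straight segment flown at speed $\nu$. If $b<\nu$, then $\psi$ vanishes exactly when $|\theta|=A:=\arccos(b/\nu)\in(0,\pi/2]$, and it is strictly monotone near each zero. In that case $\theta$ is a triangular wave between $-A$ and $A$, with slopes $\pm1$ and period $4A\le2\pi$, and the speed is $\nu$.

In these two exceptional cases, we first replace $a$ by an arbitrarily close trajectory that has the same end states and is not exceptional. Let $\alpha>0$ be small.
\begin{itemize}
\item For the segment, fly at speed $\nu$ with heading $\alpha\sin(2\pi t/J')$ for the time $J'=J/\int_0^1\cos(\alpha\sin2\pi x)\,dx$, which is slightly larger than $J$.
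\item The triangular wave has at least two interior maxima. Cut out the piece of duration $2\alpha$ centered at the first, and insert it just before the second, at a time when $\theta=A-\alpha$. The duration and $\int e^{\ii\theta}dt$ are unchanged. The new heading has local maxima of two different heights.
\end{itemize}
The cone argument, which is valid for any duration, applies to the replacement and proves the claim.

\emph{Step 2: Uniformity.} Up to rigid motions, the admissible trajectories on $[0,20]$ form a compact set. A finite cover therefore gives $s_0,r_0\in(0,\eta']$ with the following property. For every such trajectory $a$, every state within $r_0$ of its final state is reached at a time $20+s$ with $s\in[s_0,\eta']$, by a trajectory that stays within $2\eta'$ of $a$ on $[0,20]$.

\emph{Step 3: Tracking.} Extend $y$ by straight flight if its duration is finite. To \emph{copy} $y$ means to apply its input $v$ and the turn rate $\dot\theta/(1+\gamma_0)$. By direct integration, copying for a time $x$ from a state error $e$ leaves a state error of at most $2(1+x)^2(e+\gamma_0)$. Put
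\[
\sigma=\frac{s_0}{20},\qquad r_1=\frac{r_0}{2000},\qquad\gamma_0=\frac{r_1}{2(1+\eta'/\sigma)^2}.
\]
Suppose that at time $(1+\sigma)t_k$ the UAV is within $r_1$ of the state of $y$ at $t_k$. This holds for $t_0=0$. Copying for $20$ time units would keep it within $r_0$ of the state of $y$. By Step 2, it can instead reach exactly the state of $y$ at $t_k+20$, taking a time $20+s$ with $s\in[s_0,\eta']$. Let it do so, and then copy $y$ up to $t_{k+1}=t_k+s/\sigma\ge t_k+20$.

The cycle lasts $s+s/\sigma=(1+\sigma)(t_{k+1}-t_k)$ and ends with an error of at most $r_1$, so it can be repeated. During the cycle, the delay gained relative to $y$ differs from $\sigma(t-t_k)$ by at most $s\le\eta'$. Since the speed is at most $1$,
\[
|z((1+\sigma)t)-y(t)|\le\eta'+2\eta'+r_0\le\eta .
\]
This proves the lemma.

\section{Proof of Lemma~\ref{lem:gp}}\label{app:gp}

By scaling, take $h=1$. Put $M=\lceil1800m/\beta^2\rceil$ and $c=1/M$, and let $D$ be the disc of radius $\beta$ about the origin. We choose $w_1,w_2,\dots$ in turn, with values in $D$.

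When $w_i$ is being chosen, call $(a,b)\in D^2$ \emph{$k$-bad} if the values $w_i(k)=a$ and $w_i(k+1)=b$ violate iii) for some neighbor $j<i$ in $G_k$. The difference of two perturbed curves is $8$-Lipschitz. A violation therefore forces a distance less than $5c$ at one of the times $k+l/M$, $0\le l\le M$.

At each such time, either $a$ or $b$ has weight at least $1/2$ in $w_i$. For uniformly random $(a,b)$, the event for one time and one neighbor thus has probability at most $(10c/\beta)^2$. So the fraction of $k$-bad pairs is at most
\[
m(M+1)\frac{100c^2}{\beta^2}\le\frac{200mc}{\beta^2}\le\frac19 .
\]

Call $a$ \emph{$k$-poor} if $(a,b)$ is $k$-bad for more than one third of all $b$. By Markov's inequality, at most one third of $D$ is $k$-poor. Choose $w_i(0)$ not $0$-poor. Given $w_i(k)$ that is not $k$-poor, choose $w_i(k+1)$ so that the pair is not $k$-bad and, if $k+1<N$, so that $w_i(k+1)$ is not $(k+1)$-poor. At most two thirds of $D$ are excluded, so this is possible. This gives i) and iii).

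Finally, reset to zero each value $w_i(k)$ for which $i$ has no neighbor in $G_{k-1}$ or $G_k$. This gives ii) and does not affect i) or iii).

\end{document}
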